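\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[margin=1.2in]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\SC}{\mathrm{SC}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PCD}{\mathrm{PCD}}
\newcommand{\RD}{\mathrm{RD}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Exact Approximation Ratio of PCD on a Circle\\ for Every Odd Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study the Proportional Circle Distance (PCD) mechanism for strategyproof facility location on a circle. For every odd number $n=2k+1\ge3$ of agents, we prove that its approximation ratio for the social cost is exactly $1+k/(1+\sqrt k)^2$, and that the worst instance is unique up to symmetry. This proves the hypothesis of Farjoun, who settled the case $n=5$. For the same $n$, we also find the exact ratio of every fixed mixture of PCD with Random Dictator. Finally, for five agents we give a strategyproof mechanism with ratio $5/4$, improving on the ratio $7-4\sqrt2\approx1.343$ of PCD.
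\end{abstract}

\section{Introduction}

\subsection{Setting}
A facility is to be built on a circle to serve $n$ agents. Each agent has a private location, and her cost is her distance from the facility. A mechanism collects reported locations and chooses a point, possibly at random. It is \emph{strategyproof} if a false report never lowers an agent's expected cost. The planner wants a small \emph{social cost}, which is the total cost of the agents. On a circle no strategyproof mechanism always minimizes it, so mechanisms are compared by their \emph{approximation ratio}: the largest factor by which their expected social cost can exceed the optimum.

\subsection{Current Knowledge}
On a line the median is both optimal and strategyproof \citep{moulin}. On a circle, \citet{sv} proved that deterministic onto strategyproof mechanisms are dictatorships, which makes randomization necessary for a constant ratio. Random Dictator (RD) has ratio $2-2/n$ \citep{alon}.

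\citet{meir} introduced PCD and proved that it is strategyproof for odd $n$. He showed that its ratio is $5/4$ for $n=3$, and gave instances on which it is $2-O(1/\sqrt n)$. The work closest to ours is \citet{farjoun}, who proved by a case analysis that the ratio for $n=5$ is $7-4\sqrt2$. That paper leaves two questions. The first is whether a closed formula, suggested by numerical experiments, gives the ratio for all odd $n$. The second is whether some strategyproof mechanism beats PCD for five agents.

\citet{rd25} bounded the ratio of the equal mixture of RD and PCD by $7/4$ for odd $n$, and hypothesized that it is below $3/2$. \citet{clw} have since obtained a $3/2$-approximation on the circle for every $n\ge3$; we rely on \citet{rd26} for the statement of this result. The latter paper also uses computer verification to place the best possible ratio for three agents in $[1.0591,\,1.10747]$.

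\subsection{Contribution and Method}
We answer both questions of \citet{farjoun}. Theorem~\ref{thm:main} gives the ratio of PCD and all of its worst instances for every odd $n\ge 3$. Theorem~\ref{thm:mix} extends the formula to every fixed mixture of PCD and RD. In particular, the equal mixture has ratio below $\frac32-\frac1{2n}$ for odd $n$. Theorem~\ref{thm:five} shows that for five agents, running PCD on three randomly chosen reports has ratio exactly $5/4$. Table~\ref{tab} compares the bounds.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|c|}
\hline
\textbf{Mechanism} & $n=5$ & $n=7$ & $n=9$ & $n=2k+1$\\ \hline
RD & $1.600$ & $1.714$ & $1.778$ & $2-2/n$\\ \hline
PCD & $1.343$ & $1.402^*$ & $1.444^*$ & $1+k/(1+\sqrt k)^2\;{}^*$\\ \hline
Equal mixture of RD and PCD & $1.370^*$ & $1.406^*$ & $1.427^*$ & Corollary~\ref{cor:half}$^*$\\ \hline
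PCD on a random triple & $1.250^*$ & & & \\ \hline\hline
Best bound cited in Section 1.2 & $1.343$ & $1.500$ & $1.500$ & $3/2$\\ \hline
Upper bound from this paper & $1.250^*$ & $1.394^*$ & $1.418^*$ & $<3/2-1/(2n)$\\ \hline
\end{tabular}
\caption{Ratios rounded to three decimals. An asterisk marks an exact ratio determined here. The last row uses Theorem~\ref{thm:mix} with $\lambda=1/4$ for $n=7$ and $\lambda=1/3$ for $n=9$.}
\label{tab}
\end{table}

Our starting point is the standard description of circular distance by half circles. We classify the half circles that avoid an optimal point according to the agents they contain. The excess cost of PCD is then an explicit quadratic form in the distribution of these classes. \citet{rd25} also obtain a quadratic expression, as an upper bound after cutting the circle open; ours is an identity. We bound the form with the mass-shifting argument of \citet{ms}, which reduces the problem to a clique in an auxiliary graph. The members of a clique correspond to disjoint subsets of $\{1,\dots,k+1\}$, and this leaves an inequality in one real variable. None of the proofs uses a computer.

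\section{Preliminaries}
The circle is $X=\mathbb R/\mathbb Z$, and $d$ is the length of the shorter arc between two points. Throughout, $n=2k+1$ with $k\ge1$. For an instance $\x\in X^n$ let
\[
C(z)=\sum_{i=1}^n d(x_i,z),\qquad \OPT=\min_{z\in X}C(z).
\]
If a mechanism $g$ outputs the random point $Z$ on $\x$, we write $\SC(g)=\E[C(Z)]$ and
\[
\gamma(g,\x)=\frac{\SC(g)}{\OPT},\qquad \gamma(g)=\sup_{\x}\gamma(g,\x).
\]
All our mechanisms output a reported point, so they have cost zero when all agents coincide. We exclude that case, and hence $\OPT>0$.

List the agents in cyclic order, breaking ties arbitrarily. The arc \emph{facing} agent $i$ runs from agent $i+k$ to agent $i+k+1$, with indices taken modulo $n$. These $n$ arcs have total length one. PCD outputs $x_i$ with probability equal to the length of the arc facing $i$. RD outputs the report of a uniformly random agent, and is clearly strategyproof.

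The only outside result we need is that PCD is strategyproof for every odd number of agents \citep[Theorem~1]{meir}. By linearity of expectation, a lottery over strategyproof mechanisms is strategyproof if its probabilities do not depend on the reports. This covers every mechanism below, so we identify reports with locations.

\section{Results}

\subsection{Optimum Characterization}
An instance is in \emph{normal form} if $0$ is an optimal point, one agent is at $0$, and the other agents are at $a_1,\dots,a_k$ and $-b_1,\dots,-b_k$, where
\[
0=a_0\le a_1\le\dots\le a_k\le\tfrac12,\qquad 0=b_0\le b_1\le\dots\le b_k\le\tfrac12 .
\]
The following lemma appears, in slightly different terms, in both \citet{rd25} and \citet{farjoun}.

\begin{lemma}\label{lem:normal}
Every instance can be put in normal form by rotating the circle and relabeling the agents.
\end{lemma}
\begin{proof}
Rotate an optimal point to $0$ and represent the agents by numbers $y_i\in[-\frac12,\frac12)$. As $n$ is odd, their median $y$ is the unique minimizer of $z\mapsto\sum_i|y_i-z|$. If $y\neq0$, then $C(y)\le\sum_i|y_i-y|<\sum_i|y_i|=C(0)$, a contradiction.
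\end{proof}

We assume normal form from now on. For $0\le t\le\frac12$, let $\x(t)$ be the instance with $k$ agents at $0$, $k$ agents at $t$, and one agent at $t-\frac12$. This family was considered by \citet{meir} and optimized by \citet{farjoun}. Our main result is that no other instance is worse.

\begin{theorem}\label{thm:main}
For every $n=2k+1\ge3$,
\[
\gamma(\PCD)=\alpha_k:=1+\frac{k}{(1+\sqrt k)^2}.
\]
Up to rotation, reflection and relabeling, the only instance attaining this ratio is $\x(t_k)$, where $t_k=\frac1{2(1+\sqrt k)}$.
\end{theorem}

The first two values are $\alpha_1=5/4$ and $\alpha_2=7-4\sqrt2$. For $k\ge2$ we have $\alpha_k=(2k^2-2k^{3/2}-k+1)/(k-1)^2$, which is the formula hypothesized by \citet{farjoun}.

Section~\ref{sec:half} derives the cost formulas, and Section~\ref{sec:cluster} evaluates them on $\x(t)$. Section~\ref{sec:bound} proves a general inequality, from which the theorem follows in Section~\ref{sec:main}.

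\subsection{Half Circle Analysis}\label{sec:half}
For $t\in(0,\frac12)$ let $S_t$ be the half circle $(t,t+\frac12)$. It does not contain $0$. We ignore the finitely many $t$ for which an agent lies on its boundary. The set $S_t$ separates two points exactly when one of its endpoints lies on the shorter arc between them, so
\begin{equation}\label{eq:cut}
d(y,z)=\int_0^{1/2}\bigl|\mathbf 1_{S_t}(y)-\mathbf 1_{S_t}(z)\bigr|\,dt .
\end{equation}
Define
\[
p(t)=\#\{i\ge1:a_i>t\},\qquad q(t)=\#\{i\ge1:b_i>\tfrac12-t\}.
\]
Then $S_t$ contains $h(t)=p(t)+q(t)$ agents. It separates a point outside it from $h(t)$ agents, and a point inside it from $n-h(t)$ agents. Summing \eqref{eq:cut} over the agents gives, for any mechanism $g$ with output $Z$,
\begin{equation}\label{eq:excess}
\OPT=\int_0^{1/2}h(t)\,dt,\qquad
\SC(g)-\OPT=\int_0^{1/2}\bigl(n-2h(t)\bigr)\Pr[Z\in S_t]\,dt .
\end{equation}

A \emph{type} is a pair $\tau=(p,q)\in\{0,\dots,k\}^2$, and its \emph{size} is $h_\tau=p+q$. The \emph{type distribution} $\mu$ of an instance is the distribution of $\tau(t)=(p(t),q(t))$ for $t$ uniform in $(0,\frac12)$. For two types, possibly equal, write
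\[
(p,q)\to(p',q')\quad\text{if}\quad p+q'\ge k+1 .
\]
For any probability distribution $\mu$ on types, put
\[
H(\mu)=\sum_\tau\mu_\tau h_\tau,\quad
Q(\mu)=\sum_{\tau\to\tau'}\mu_\tau\mu_{\tau'}(n-h_\tau-h_{\tau'}),\quad
R(\mu)=\sum_\tau\mu_\tau\frac{h_\tau(n-2h_\tau)}n .
\]
The sum defining $Q$ is over ordered pairs.

\begin{lemma}\label{lem:formula}
If $\x$ has type distribution $\mu$, then
\[
\gamma(\PCD,\x)=1+\frac{Q(\mu)}{H(\mu)},\qquad \gamma(\RD,\x)=1+\frac{R(\mu)}{H(\mu)} .
\]
\end{lemma}
\begin{proof}
The set of $t$ of type $\tau$ has length $\mu_\tau/2$, so $\OPT=H(\mu)/2$. For RD we have $\Pr[Z\in S_t]=h(t)/n$, and the claim follows from \eqref{eq:excess}.

For $1\le i\le k$, PCD selects the agent $a_i$ with probability $b_{k+1-i}-b_{k-i}$, and the agent $-b_i$ with probability $a_{k+1-i}-a_{k-i}$. The half circle $S_t$ contains the last $p(t)$ agents of the first kind and the last $q(t)$ of the second. The two sums telescope, giving
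\[
\Pr[Z\in S_t]=b_{p(t)}+a_{q(t)} .
\]
For $1\le p\le k$, the inequality $q(s)\ge k+1-p$ holds if and only if $b_p>\frac12-s$. For $p=0$ it never holds. Hence $b_{p(t)}$ is the length of $\{s:\tau(t)\to\tau(s)\}$. In the same way, $a_{q(t)}$ is the length of $\{s:\tau(s)\to\tau(t)\}$. Substituting into \eqref{eq:excess},
\[
\SC(\PCD)-\OPT=\sum_{\tau\to\tau'}\frac{\mu_\tau\mu_{\tau'}}4\bigl((n-2h_\tau)+(n-2h_{\tau'})\bigr)=\frac{Q(\mu)}2 .\qedhere
\]
\end{proof}

\subsection{Instances with Two Clusters}\label{sec:cluster}
Among the agents of $\x(t)$ there are $k$ disjoint pairs, one at distance $\frac12$ and $k-1$ at distance $t$. By the triangle inequality, $C(z)\ge\frac12+(k-1)t=C(0)$ for every $z$. Thus $\x(t)$ is in normal form. Its type distribution has mass $u=1-2t$ on $(0,1)$ and mass $1-u$ on $(k,0)$, so
\begin{equation}\label{eq:cluster}
Q=ku(1-u),\qquad H=u+k(1-u).
\end{equation}
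We will use the following identity, valid for $A,B\ge0$:
\begin{equation}\label{eq:square}
uA+(1-u)B-u(1-u)\bigl(\sqrt A+\sqrt B\bigr)^2=\bigl(u\sqrt A-(1-u)\sqrt B\bigr)^2 .
\end{equation}
At $t=t_k$ we have $u=(1-u)\sqrt k$. Taking $A=1$ and $B=k$ gives $H=u(1-u)(1+\sqrt k)^2$, and therefore $\gamma(\PCD,\x(t_k))=\alpha_k$.

\subsection{Bounding the Social Cost}\label{sec:bound}
Call two types $\tau,\tau'$ \emph{adjacent} if $h_\tau+h_{\tau'}<n$ and at least one of $\tau\to\tau'$ and $\tau'\to\tau$ holds. If both relations hold, then $h_\tau+h_{\tau'}\ge2k+2>n$. So this graph has no loops, and each edge accounts for exactly one term of $Q$. The other terms of $Q$ are nonpositive. Hence
\begin{equation}\label{eq:plus}
Q(\mu)\le Q^+(\mu):=\sum_{\text{edges }\{\tau,\tau'\}}\mu_\tau\mu_{\tau'}(n-h_\tau-h_{\tau'}).
\end{equation}

\begin{lemma}\label{lem:clique}
Suppose the support of $\mu$ is a clique of $m\ge2$ types, with masses $\mu_1\ge\dots\ge\mu_m>0$ and sizes $h_1,\dots,h_m$. Let $u=\mu_1$ and $j=\min(h_1,k)$. Then:
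\begin{enumerate}
\item[(a)] $1\le j\le k$, $h_1\ge j$, and $h_i\ge k+1-j$ for all $i\ge2$.
\item[(b)] $Q^+(\mu)\le ku(1-u)$, with strict inequality if $m\ge3$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $(p,q)\to(p',q')$, then $p+q'\ge k+1$, and so $p,q'\ge1$. Thus adjacent types have positive sizes whose sum is at least $k+1$. This proves (a).

For (b), associate with the type $(p,q)$ the possibly empty set
\[
I_{(p,q)}=\{z\in\mathbb Z:\ p<z\le k+1-q\}\subseteq\{1,\dots,k+1\}.
\]
If $(p,q)\to(p',q')$, every element of $I_{(p',q')}$ is at most $k+1-q'\le p$, so the two sets are disjoint. The sets $I_1,\dots,I_m$ of the clique therefore satisfy $\sum_i|I_i|\le k+1$. Also $|I_i|\ge k+1-h_i$. Since every two of the $m$ types are adjacent,
\[
Q^+(\mu)=\sum_i\mu_i(1-\mu_i)\Bigl(\frac n2-h_i\Bigr)
\le\sum_i\mu_i(1-\mu_i)|I_i|-\frac12\sum_i\mu_i(1-\mu_i).
\]
For $i\ge2$ we have $\mu_i\le\min(u,1-u)$, and hence $\mu_i(1-\mu_i)\le u(1-u)$. So the first sum on the right is at most $(k+1)u(1-u)$. For $i\ge2$ we also have $1-\mu_i\ge u$, strictly if $m\ge3$. So the second sum is at least $2u(1-u)$, strictly if $m\ge3$. This proves (b).
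\end{proof}

\begin{lemma}\label{lem:key}
Let $w\ge0$, and let $\ell:\{0,\dots,2k\}\to[0,\infty)$ be nondecreasing with
\begin{equation}\label{eq:cond}
\sqrt{\ell(j)}+\sqrt{\ell(k+1-j)}\ge\sqrt{wk}\qquad(1\le j\le k).
\end{equation}
Then every probability distribution $\mu$ on types satisfies
\[
F(\mu):=wQ^+(\mu)-\sum_\tau\mu_\tau\ell(h_\tau)\le0 .
\]
\end{lemma}
\begin{proof}
We first shift mass as in \citet{ms}. Suppose the support contains two distinct nonadjacent types $\tau,\tau'$. The polynomial $F$ has no term in $\mu_\tau^2$, $\mu_{\tau'}^2$ or $\mu_\tau\mu_{\tau'}$. It is therefore affine on the segment obtained by redistributing mass between $\tau$ and $\tau'$. Moving to one of the two endpoints removes a type from the support without decreasing $F$. By repeating this step, we may assume that the support is a clique.

If the clique is a single type, then $Q^+=0$ and $F\le0$. Otherwise take $u$ and $j$ from Lemma~\ref{lem:clique}, and let $j'=k+1-j$. Then
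\begin{equation}\label{eq:chain}
\begin{aligned}
wQ^+(\mu)&\le wk\,u(1-u)&&\text{by Lemma~\ref{lem:clique}(b)}\\
&\le u(1-u)\bigl(\sqrt{\ell(j)}+\sqrt{\ell(j')}\bigr)^2&&\text{by \eqref{eq:cond}}\\
&\le u\,\ell(j)+(1-u)\,\ell(j')&&\text{by \eqref{eq:square}}\\
&\le\textstyle\sum_\tau\mu_\tau\ell(h_\tau)&&\text{by Lemma~\ref{lem:clique}(a).}
\end{aligned}
\end{equation}
Hence $F(\mu)\le 0$.
\end{proof}

\subsection{Main Result}\label{sec:main}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The ratio.} Let $c=k/(1+\sqrt k)^2$, $w=1$ and $\ell(h)=ch$. For $1\le j\le k$ we have $j(k+1-j)-k=(j-1)(k-j)\ge0$. Thus
\[
\bigl(\sqrt j+\sqrt{k+1-j}\bigr)^2=k+1+2\sqrt{j(k+1-j)}\ge(1+\sqrt k)^2,
\]
with equality only for $j\in\{1,k\}$. This is condition \eqref{eq:cond}. By \eqref{eq:plus} and Lemma~\ref{lem:key}, $Q\le Q^+\le cH$. Lemma~\ref{lem:formula} now gives $\gamma(\PCD,\x)\le\alpha_k$ for every $\x$, and Section~\ref{sec:cluster} shows that $\x(t_k)$ attains this value.

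\medskip\noindent\emph{Equality on a clique.} Suppose that $F=Q^+-cH$ vanishes at a distribution whose support is a clique of at least two types. Then all four inequalities in \eqref{eq:chain} are equalities. By the first, there are exactly two types. By the second and fourth, their sizes are $k$ and $1$. By the third, their masses are $2t_k$ and $1-2t_k$, respectively. If $(p,q)\to(p',q')$ and the sizes sum to $k+1$, then $q=p'=0$. So the clique is one of
\[
e_1=\{(k,0),(0,1)\},\qquad e_2=\{(0,k),(1,0)\}.
\]

\medskip\noindent\emph{Uniqueness.} Let $\mu$ be the type distribution of an instance with ratio $\alpha_k$. Then $F(\mu)\ge Q(\mu)-cH(\mu)=0$, so $\mu$ maximizes $F$ and $F(\mu)=0$.

Let $z$ be the mass of $(0,0)$. Since $\OPT>0$, we have $z<1$. Let $\nu$ be $\mu$ conditioned on the other types. As $(0,0)$ has no neighbors,
\[
0=F(\mu)=(1-z)^2Q^+(\nu)-c(1-z)H(\nu)\le-cz(1-z)H(\nu).
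\]
Hence $z=0$, and every type in the support has positive size.

At a maximizer, $F$ is constant on each segment used in the proof of Lemma~\ref{lem:key}, because it is affine there and has an interior maximum. We may therefore choose which of the two nonadjacent types to remove. Given a nonempty clique $K$ in the support of $\mu$, we can always remove a type outside $K$. The process ends at a zero of $F$ whose support is a clique that contains $K$ and lies in the support of $\mu$. This clique is not a single type $\tau$, since that would give $F=-ch_\tau<0$. So it is $e_1$ or $e_2$.

Applying this to single types shows that the support of $\mu$ is $e_1$, $e_2$ or $e_1\cup e_2$. For $k=1$ these sets coincide. For $k\ge2$ the union is impossible, because it contains the clique $\{(k,0),(0,k)\}$, which lies in neither $e_1$ nor $e_2$. If the support is $e_1$, the masses found above give
\[
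a_1=\dots=a_k=t_k,\qquad b_1=\dots=b_{k-1}=0,\qquad b_k=\tfrac12-t_k .
\]
This is $\x(t_k)$. The support $e_2$ gives its mirror image.
\end{proof}

\subsection{Beyond PCD}
For $\lambda\in[0,1]$, let $M_\lambda$ run RD with probability $\lambda$ and PCD otherwise.

\begin{theorem}\label{thm:mix}
Let $n=2k+1\ge3$, $\lambda\in[0,1]$ and $\sigma=1-\lambda(2n-3)/n$. Then
\[
\gamma(M_\lambda)=1+\lambda\Bigl(1-\frac2n\Bigr)+v^2,\qquad
v=\begin{cases}\dfrac{\sigma\sqrt k}{\sqrt{1-\lambda}+\sqrt{1-\lambda+(k-1)\sigma}}&\text{if }\sigma>0,\\[10pt]
0&\text{if }\sigma\le0.\end{cases}
\]
The ratio is attained by $\x(t)$ for some $t\in[0,\frac12]$.
\end{theorem}
\begin{proof}
Put $w=1-\lambda$, $c=\lambda(1-2/n)+v^2$, and
\[
\ell(h)=ch-\lambda\frac{h(n-2h)}n=h\Bigl(v^2+\frac{2\lambda}n(h-1)\Bigr).
\]
On the nonnegative integers, $\ell$ is nonnegative and nondecreasing. By Lemma~\ref{lem:formula},
\begin{equation}\label{eq:mix}
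\bigl(\gamma(M_\lambda,\x)-1-c\bigr)H(\mu)=wQ(\mu)-\sum_\tau\mu_\tau\ell(h_\tau).
\end{equation}

We check \eqref{eq:cond}, starting with $j=1$. Since $2\lambda(k-1)/n=w-\sigma$, we have $\ell(1)=v^2$ and $\ell(k)=k(v^2+w-\sigma)$. If $\sigma\le0$, then $\ell(k)\ge wk$, which suffices. If $\sigma>0$, then $v$ is the positive root of
\[
(k-1)v^2+2\sqrt{wk}\,v=k\sigma,
\]
so $\ell(k)=(\sqrt{wk}-v)^2$. Moreover $v\le\sqrt{wk}$, because $\sigma\le w$. In this case, therefore,
\begin{equation}\label{eq:tight}
\sqrt{\ell(1)}+\sqrt{\ell(k)}=\sqrt{wk}.
\end{equation}
On the real interval $[1,k]$, the function $\sqrt\ell$ is the geometric mean of two nonnegative affine functions, and so it is concave. Hence $\sqrt{\ell(j)}+\sqrt{\ell(k+1-j)}\ge\sqrt{\ell(1)}+\sqrt{\ell(k)}$, and \eqref{eq:cond} holds for all $j$. By \eqref{eq:plus} and Lemma~\ref{lem:key}, the right side of \eqref{eq:mix} is nonpositive. This proves the upper bound.

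On $\x(t)$, by \eqref{eq:cluster}, the right side of \eqref{eq:mix} equals $wku(1-u)-u\ell(1)-(1-u)\ell(k)$, where $u=1-2t$. If $\sigma\le0$, it vanishes at $u=1$. If $\sigma>0$, then \eqref{eq:square} and \eqref{eq:tight} show that it vanishes at $u=\sqrt{\ell(k)/(wk)}\in[0,1]$.
\end{proof}

\begin{corollary}\label{cor:half}
For every odd $n\ge3$,
\[
\gamma(M_{1/2})=\frac32-\frac1n+\frac{9(n-1)}{4n^2\Bigl(1+\sqrt{\frac{5n-9}{2n}}\Bigr)^2}<\frac32-\frac1{2n}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:mix} with $\sigma=3/(2n)$. For $n=3$ the last summand is $\frac18<\frac16$. For $n\ge5$ the squared bracket is at least $(1+\sqrt{8/5})^2>5$, so the last summand is less than $9/(20n)$.
\end{proof}

For five agents, mixing with RD does not help. Indeed, Lemma~\ref{lem:formula} gives $\gamma(\RD,\x(t_2))=(4+2\sqrt2)/5>\alpha_2$. Discarding reports does help. Let $T$ be the five-agent mechanism that chooses three distinct agents uniformly at random and runs PCD on their reports. Random triples have been used before to approximate the optimum on median graphs \citep{goel,fain}.

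\begin{theorem}\label{thm:five}
For five agents, $T$ is strategyproof and $\gamma(T)=5/4$.
\end{theorem}

The proof is in the Appendix. It uses \eqref{eq:excess} to write $\frac54\OPT-\SC(T)$ as a quadratic form in $\mu$. All negative coefficients of this form lie in one $4\times4$ block, and that block is a sum of squares.

\section{Discussion}
For odd $n$, the worst case of PCD and of each of its fixed mixtures with RD is now known exactly. It is always attained by two clusters of $k$ agents, possibly coinciding, and one agent antipodal to a cluster. These mixtures cannot improve on $3/2$ in the limit: by Theorem~\ref{thm:mix}, $\gamma(M_\lambda)$ tends to $\max(1+\lambda,\,2-\lambda)$ as $n$ grows.

We have not treated even $n$, and we prove no lower bound for general strategyproof mechanisms. In particular, we do not claim that $5/4$ is the best ratio for five agents. Finding that ratio is a natural next problem.

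\begin{thebibliography}{99}
\bibitem[Alon et~al.(2009)]{alon} N.~Alon, M.~Feldman, A.~D. Procaccia and M.~Tennenholtz. Strategyproof approximation mechanisms for location on networks. arXiv:0907.2049, 2009.

\bibitem[Chan et~al.(2026)]{clw} Chan, Lin and Wang, 2026. Cited here through \citet{rd26}, where it is reference [CLW26].

\bibitem[Fain et~al.(2017)]{fain} B.~Fain, A.~Goel, K.~Munagala and S.~Sakshuwong. Sequential deliberation for social choice. arXiv:1710.00771, 2017.

\bibitem[Farjoun(2025)]{farjoun} I.~Farjoun (advised by R.~Meir). Strategyproof facility location for five agents on a circle using PCD. arXiv:2510.17435, 2025.

\bibitem[Goel and Lee(2016)]{goel} A.~Goel and D.~T. Lee. Towards large-scale deliberative decision-making: small groups and the importance of triads. arXiv:1605.08143, 2016.

\bibitem[Meir(2019)]{meir} R.~Meir. Strategyproof facility location for three agents on a circle. In \emph{International Symposium on Algorithmic Game Theory}, pages 18--33, 2019. arXiv:1902.08070.

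\bibitem[Motzkin and Straus(1965)]{ms} T.~S. Motzkin and E.~G. Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canadian Journal of Mathematics}, 17:533--540, 1965.

\bibitem[Moulin(1980)]{moulin} H.~Moulin. On strategy-proofness and single peakedness. \emph{Public Choice}, 35(4):437--455, 1980.

\bibitem[Rogowski and Dziubi\'nski(2025)]{rd25} K.~Rogowski and M.~Dziubi\'nski. Improved approximation ratio for strategyproof facility location on a cycle. In \emph{Proceedings of IJCAI}, pages 4032--4039, 2025. arXiv:2505.12943.

\bibitem[Rogowski and Dziubi\'nski(2026)]{rd26} K.~Rogowski and M.~Dziubi\'nski. Search and verification for strategyproof facility location on metric graphs. arXiv:2611.05092, 2026.

\bibitem[Schummer and Vohra(2002)]{sv} J.~Schummer and R.~V. Vohra. Strategy-proof location on a network. \emph{Journal of Economic Theory}, 104(2):405--428, 2002.
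\end{thebibliography}

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
The triple is chosen independently of the reports, and PCD is strategyproof for three agents. Hence $T$ is strategyproof.

\medskip\noindent\emph{The cost of $T$.} Fix $t$ and write $h=h(t)$. Suppose $S_t$ separates one member of a triple from the other two. The arc facing that member lies in the half circle containing the other two. So PCD selects her with probability equal to the distance between those two.

Let $D_{\rm in}$ and $D_{\rm out}$ be the sums of distances over unordered pairs of agents inside and outside $S_t$, respectively. Averaging over the ten triples gives
\[
\Pr[Z\in S_t]=\pi(h)+\frac{hD_{\rm out}-(5-h)D_{\rm in}}{10},
\]
where $\pi(h)$ is the probability that at least two members of the triple lie in $S_t$. For $h=0,1,2,3,4$, its values are $0,0,\frac3{10},\frac7{10},1$.

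Let $S_t$ and $S_s$ have types $\tau=(p,q)$ and $\tau'=(p',q')$, of sizes $h$ and $h'$. They have $r=\min(p,p')+\min(q,q')$ agents in common. Thus $S_s$ separates $r(h-r)$ pairs inside $S_t$, and $(h'-r)(5-h-h'+r)$ pairs outside it. Define
\[
L(h,h',r)=(5-2h)\bigl[h(h'-r)(5-h-h'+r)-(5-h)\,r(h-r)\bigr].
\]
By \eqref{eq:cut} and \eqref{eq:excess}, with $\tau$ and $\tau'$ drawn independently from $\mu$,
\[
2\,\OPT=\E[h],\qquad 2\bigl(\SC(T)-\OPT\bigr)=\E\bigl[(5-2h)\pi(h)\bigr]+\tfrac1{20}\E\bigl[L(h,h',r)\bigr].
\]
Put $f(h)=5h-20(5-2h)\pi(h)$. Its values for $h=0,1,2,3,4$ are $0,5,4,29,80$. Symmetrizing in $\tau$ and $\tau'$, we get
\begin{equation}\label{eq:form}
80\bigl(\tfrac54\OPT-\SC(T)\bigr)=\sum_{\tau,\tau'}\mu_\tau\mu_{\tau'}W_{\tau\tau'},
\end{equation}
where
\[
W_{\tau\tau'}=f(h)+f(h')-L(h,h',r)-L(h',h,r).
\]

\medskip\noindent\emph{The coefficients.} If $h=0$ or $h'=0$, both $L$ terms vanish, and $W_{\tau\tau'}\ge0$. A half circle separates at most four pairs among four agents, and at most two pairs among three. Hence $L(h,h',r)$ is at most $12,4,4,12$ for $h=1,2,3,4$, respectively. If $h\ge3$ or $h'\ge3$, it follows that $W_{\tau\tau'}\ge29-24>0$. Up to symmetry, the remaining cases are these:
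\[
\begin{array}{c|ccccccc}
(h,h',r)&(1,1,0)&(1,1,1)&(2,1,0)&(2,1,1)&(2,2,0)&(2,2,1)&(2,2,2)\\ \hline
L(h,h',r)&9&0&4&-3&4&1&0\\
L(h',h,r)&9&0&12&9&4&1&0\\
W_{\tau\tau'}&-8&10&-7&3&0&6&8
\end{array}
\]
The type $(1,1)$ has $r\ge1$ with every type of positive size, so all its coefficients are nonnegative. It remains to consider the types $(2,0),(1,0),(0,1),(0,2)$. In this order, their block of $W$ is
\[
\begin{pmatrix}8&3&-7&0\\3&10&-8&-7\\-7&-8&10&3\\0&-7&3&8\end{pmatrix}.
\]
If their masses are $y_1,y_2,y_3,y_4$, this block contributes
\[
(2y_1+2y_4-y_2-y_3)^2+\Bigl(2(y_1-y_4)+\tfrac52(y_2-y_3)\Bigr)^2+\tfrac{11}4(y_2-y_3)^2
\]
to \eqref{eq:form}. So \eqref{eq:form} is nonnegative, and $\gamma(T)\le5/4$.

\medskip\noindent\emph{Tightness.} Consider the instance $(-\frac14,-\frac1{12},0,\frac1{12},\frac14)$. Pairing the symmetric agents gives $C(z)\ge\frac12+\frac16=C(0)$ for all $z$, so it is in normal form. Its type distribution is $(y_1,y_2,y_3,y_4)=(\frac16,\frac13,\frac13,\frac16)$. All three squares vanish, and so $T$ has ratio exactly $5/4$ on this instance.
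\end{proof}

\end{document}
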